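\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\defeq}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\title{Logarithmic Regret for $\alpha$-Fair Reinforcement Learning\\ in Every Multi-Agent Markov Decision Process}
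\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that serves several agents can balance their returns by maximizing an $\alpha$-fairness function. For unknown episodic Markov Decision Processes (MDPs), Ju, Ghosh and Shroff showed that this is possible with regret $\tO(\sqrt K)$ over $K$ episodes. We give an algorithm whose expected regret is $\bigO(\log K)$ on \emph{every} MDP, for every $0<\alpha<\infty$. The optimal policy may be randomized, non-unique or degenerate, and the constants are polynomial in the problem parameters and three condition numbers. The same algorithm has a worst-case bound whose leading term is minimax optimal in the horizon and the numbers of states and actions, up to logarithms. It mixes a partly pessimistic plan with an optimistic plan, and the optimistic plan determines its own weight. We also prove that the order $\log K$ is optimal, that it is unattainable for max-min fairness, and that the earlier optimistic algorithm has regret $\Omega(K^{1/3})$ on a fixed instance.
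\end{abstract}

\section{Introduction}
When a scheduler shares a machine or a channel among $N$ users, maximizing the total reward can starve some of them. A standard remedy is to maximize the $\alpha$-fairness function of the users' values. Ju, Ghosh and Shroff \cite{ju} studied this objective in an unknown MDP with $S$ states, $A$ actions and horizon $H$. Their main theorem bounds the regret over $K$ episodes by $\tO(N\epsilon^{-\alpha}H^2S\sqrt{AK})$ plus lower-order terms, where $\epsilon$ is a lower bound on each user's value.

With a single reward, $\sqrt K$ is only the worst case. On each fixed MDP the regret can be logarithmic, because bad actions are separated from good ones by a gap \cite{sj}. A fair objective has no such separation. The optimal policy typically randomizes, with probabilities that must be estimated ever more accurately.

Curvature can make small estimation errors cheap, but there are two obstacles. First, the fairness function is curved only in the $N$ values, so there may be a continuum of optimal policies. Second, an action may be useless and yet cost nothing to first order. Suppose one action pays two agents $(\frac12,\frac12)$ and another pays $(\frac14,\frac34)$. The fair policy never takes the second action, but an arbitrarily small change of its reward would make it useful. A learner must keep testing it, and we show that optimism tests it too often. Such ties are natural when agents or resources are symmetric. This leads to the following question.
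\begin{center}
\emph{Can one algorithm have logarithmic fair regret on every MDP\\ and also keep the optimal $\sqrt K$ rate in the worst case?}
\end{center}

\textbf{Our Contributions}: The answer is yes for every $0<\alpha<\infty$, including proportional fairness.
\begin{itemize}[leftmargin=*]
\item Our algorithm has expected regret $\bigO(\log K)$ on every MDP (Theorem~\ref{th.main}). No instance is excluded, and the algorithm does not know the condition numbers in the bound.
\item Its worst-case regret has leading term $\tO(W\sqrt{H^3SAK})$, where $W\le N\epsilon^{-\alpha}$ is the size of the gradient of the fairness function at the optimum. This saves at least a factor $\sqrt{HS}$ over \cite{ju}.
\item We prove that both rates are optimal, the second up to logarithms. We also show that logarithmic regret is out of reach for max-min fairness and for the algorithm of \cite{ju} (Theorems~\ref{th.lower} and~\ref{th.degenerate}).
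\end{itemize}

\section{Related Work}
\textbf{Concave objectives in MDPs}: Concave functions of vector returns or occupancy measures are studied in \cite{cheung,brantley,zahavy} and, with linear function approximation, in \cite{lin}. These works give worst-case guarantees. Our focus is the rate on each fixed instance.

\textbf{Logarithmic regret}: For one reward, \cite{sj} obtains gap-dependent and near-minimax bounds with the same algorithm. For bandits, \cite{bp} obtains fast rates for a convex loss of the empirical action frequencies in two cases: a vertex optimum with strictly positive gaps, and an interior optimum of a strongly convex loss. Each of the two obstacles above is excluded by these conditions. An obstruction to logarithmic regret under unknown constraints appears in \cite{gangrade}, and our max-min lower bound has a similar cause.

\textbf{Techniques that we borrow}: The factor $\ln(k/n)$ in our bonus comes from MOSS \cite{moss}. Bonuses of order $1/n$ are used in \cite{menard,leeoh}, the total-variance argument in \cite{azar}, and clipping in \cite{sj}. An optimistic explorer is paired with a pessimistic exploiter in \cite{tiered}, for a scalar reward. Bounding squared regret by information gain is the idea behind \cite{ids}. Deriving quadratic growth from Hoffman's bound \cite{hoffman} is standard in optimization \cite{necoara}.

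\textbf{Fairness in bandits and MDPs}: Nash welfare in multi-agent bandits is treated in \cite{hossain,zvl}, and several welfare functions in episodic MDPs are treated in \cite{mandal}. The nearest work is \cite{ju}, whose model, regret and use of occupancy measures we keep. The new ingredients are a rule that dilutes the optimistic plan and an analysis that covers degenerate optima. We know of no published logarithmic regret bound for $\alpha$-fairness that holds on every MDP.

\section{Background: Types of Fairness}
For $0<\alpha<\infty$, the \textbf{$\alpha$-fairness} of a vector $v$ of positive values is
\[
F(v)\defeq\sum_{i=1}^N f(v_i),\qquad f(y)\defeq\begin{cases}\ln y,&\alpha=1,\\ y^{1-\alpha}/(1-\alpha),&\alpha\ne1.\end{cases}
\]
The case $\alpha=1$ is \textbf{proportional fairness}. The limit $\alpha=\infty$ is \textbf{max-min fairness}, $F(v)=\min_iv_i$. We take $0<\alpha<\infty$ unless stated otherwise.

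\section{System Model}
Each episode starts at the state $s_1$ and lasts $H$ steps. We write $x=(h,s,a)$ for a step-state-action \emph{triple}, and $X\defeq HSA$ for the number of triples. At $x$ the controller observes a reward for each of the $N$ agents and a next state with law $p_x$. By convention, step $H$ leads to $s_1$.

\begin{assumption}\label{as.reward}
At each visit to $x$, the reward vector and the next state are drawn afresh from a fixed joint distribution. The reward vector lies in $[\epsilon/H,1]^N$ for a known $\epsilon>0$, and has mean $r(x)$.
\end{assumption}

\subsection{Value function and fairness}
For a randomized Markov policy $\pi$, let $q^\pi(x)$ be the probability of visiting $x$. The vector of the agents' values is $V^\pi\defeq\sum_xq^\pi(x)r(x)\in[\epsilon,H]^N$, and the fair value is $F(V^\pi)$. We replace $f$ on $(-\infty,\epsilon)$ by its tangent at $\epsilon$. This changes no fair value, and it makes $F$ concave, increasing and differentiable on $\mathbb R^N$.

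\subsection{Performance evaluation}
The controller knows neither $r$ nor $p$. It chooses a policy $\pi_k$ before episode $k$, and its regret is
\[
\Reg(K)\defeq\sum_{k=1}^K\Big(\max_\pi F(V^\pi)-F(V^{\pi_k})\Big).
\]
We write $\ip{\phi}{q}_E\defeq\sum_{x\in E}\phi(x)q(x)$ and $q(E)\defeq\sum_{x\in E}q(x)$. The subscript is dropped when $E$ contains all triples. The all-ones vector is $\one$.

\section{Algorithm}\label{sec.alg}
\subsection{Optimal policy with complete information}
The occupancy measures form the polytope $\cQ$ of all $q\ge0$ with
\begin{equation}\label{eq.flow}
\sum_aq(1,s,a)=\ind\{s=s_1\},\qquad \sum_aq(h+1,s',a)=\sum_{s,a}q(h,s,a)\,p_{(h,s,a)}(s')\quad(h<H).
\end{equation}
The policy of $q$ is $\pi_h(a|s)\propto q(h,s,a)$, chosen arbitrarily at states of zero mass. By strict concavity, all optimal policies have the same value vector $v^*$. Put
\[
W\defeq\sum_{i=1}^N(v_i^*)^{-\alpha},\qquad \omega\defeq\frac{\nabla F(v^*)}{W},\qquad \gap(\pi)\defeq\frac{F(v^*)-F(V^\pi)}{W}.
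\]
Let $U_h$ be the optimal value function for the scalar reward $\omega\cdot r\in[0,1]$, with $U_{H+1}=0$. First-order optimality of $v^*$ gives $U_1(s_1)=\omega\cdot v^*$. Define
\[
\Delta(x)\defeq U_h(s)-\omega\cdot r(x)-p_xU_{h+1}\ge0 .
\]
Let $\cQ^*$ be the set of optimal occupancy measures, $\cB$ the union of their supports, and $d(\pi)$ the $\ell_1$ distance from $q^\pi$ to $\cQ^*$. Our bound uses three condition numbers:
\begin{itemize}[leftmargin=*]
\item $\Dm\defeq\min(\{1\}\cup\{\Delta(x):\Delta(x)>0\})$;
\item $\eta\defeq\min_{x\in\cB}\max_{q\in\cQ^*}q(x)$;
\item $\kappa$, the least number $\kappa\ge1$ with $d(\pi)^2\le\kappa\,\gap(\pi)$ for all $\pi$.
\end{itemize}
On every MDP, $\Dm>0$ and $\eta>0$ by definition, and $\kappa<\infty$ by Lemma~\ref{le.kappa}. A triple outside $\cB$ may have $\Delta(x)=0$, as the second action in the introduction does.

\subsection{Online algorithm with unknown environment}
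Fix $\delta\in(0,1)$ and set
\[
\Gamma\defeq1+\frac{\alpha H^\alpha}{\epsilon^{\alpha+1}},\qquad L_k\defeq\ln\frac{16NX^2k^4}{\delta},\qquad \ell_k(n)\defeq L_1+\ln\frac kn,\qquad \tau_k\defeq\sqrt{\frac Xk}.
\]
Let $n_k(x)$ and $n_k(x,s')$ count the visits and transitions before episode $k$, and let $\bar n_k\defeq\max\{n_k,1\}$. Let $\hat r_k(x)$ be the empirical mean reward vector, or $0$ if $n_k(x)=0$. We deliberately underestimate the transitions:
\[
\hat p_{k,x}(s')\defeq\frac{(n_k(x,s')-HL_k)_+}{\bar n_k(x)} .
\]
In the estimated model, the missing mass ends the episode. Let $\hat\cQ_k$ be the polytope \eqref{eq.flow} for $\hat p_k$. Writing $n=\bar n_k(x)$, define $\psi_k(x)\defeq\min\{1,SHL_k/n\}$ and the bonus
\begin{equation}\label{eq.bonus}
b_k(x)\defeq23H\min\Big\{1,\sqrt{\frac{\ell_k(n)}{n}},\frac{\ell_k(n)}{\tau_kn}\Big\}+10^5\,\Gamma H^3\psi_k(x).
\end{equation}
The \emph{new} and the \emph{tentative} triples are
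\[
\cN_k\defeq\{x:n_k(x)\le\Gamma^2H^6S^2L_k\},\qquad \cT_k\defeq\{x\notin\cN_k:n_k(x)<k^{5/6}\}.
\]
Let $b_k^+\defeq b_k$. Let $b_k^-$ equal $-b_k$ on $\cT_k$ and $b_k$ elsewhere. We compute an optimistic plan $q_k^+$ and a cautious plan $q_k^-$:
\begin{equation}\label{eq.plans}
q_k^\pm\in\operatorname*{arg\,max}_{q\in\hat\cQ_k}F\big(v_k^\pm(q)\big),\qquad v_k^\pm(q)\defeq\sum_xq(x)\hat r_k(x)+2\ip{b_k^\pm}{q}\one .
\end{equation}
Both are convex programs in $X$ variables with linear constraints. As in \cite{ju}, we assume that they are solved exactly. The weight given to the optimistic plan is governed by its own mass on the tentative triples.

\begin{algorithm}[h]
\caption{Fair RL with Diluted Optimism}\label{alg.main}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Compute $\hat r_k$, $\hat p_k$, $b_k$ and $\cT_k$, and solve \eqref{eq.plans}.
\State Set $\lambda_k=\min\{1,q_k^+(\cT_k)\}/(2\ln(3k))$ and $q_k=(1-\lambda_k)q_k^-+\lambda_kq_k^+$.
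\State Run the Markov policy $\pi_k$ of $q_k$ for one episode.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th.main}
There are an absolute constant $C$, a polynomial $P$ in $(H,S,A,\Gamma,L_1)$, and a polynomial $P_0$ in these variables and $(\kappa,1/\eta,1/\Dm)$, with the following property. Let
\[
\Lambda\defeq\frac{\kappa^2\ln(3/\eta)}{\eta^2}+\frac1{\Dm^2}.
\]
For every $0<\alpha<\infty$, every MDP satisfying Assumption~\ref{as.reward} and every $K\ge1$, Algorithm~\ref{alg.main} satisfies
\begin{equation}\label{eq.mainlog}
\E\,\Reg(K)\le W\big(P\Lambda\ln(3K)+P_0\big).
\end{equation}
Moreover, with probability at least $1-\delta$,
\begin{equation}\label{eq.mainhp}
\Reg(K)\le W\min\Big\{CL_K^3\big(\sqrt{H^3SAK}+\Gamma^3H^9S^2A\big),\ \ P\Lambda L_K^2+P_0\Big\}.
\end{equation}
\end{theorem}
Appendix~\ref{app.main} contains the proof.

\begin{remark}
The leading term in \cite{ju} is $\tO(N\epsilon^{-\alpha}H^2S\sqrt{AK})$. The first bound in \eqref{eq.mainhp} saves $\sqrt{HS}$ and replaces $N\epsilon^{-\alpha}$ by $W$. If the optimal values are at least $H/2$, the replacement saves a further factor $(H/2\epsilon)^\alpha$. Our additive terms are larger, however, so the bound of \cite{ju} can be better for small $K$. We do not improve their upper bound for max-min fairness.
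\end{remark}

\textbf{From regret to PAC guarantee}: On each fixed MDP, the $1/\varepsilon^2$ sample complexity of \cite{ju} becomes $1/\varepsilon$. Each individual agent also stays close to its fair value.

\begin{corollary}\label{co.pac}
With probability at least $1-\delta$, the uniform mixture of $\pi_1,\dots,\pi_K$ is $\varepsilon$-optimal for $K=\tO(1+W(P\Lambda+P_0)/\varepsilon)$. Also, for every $K$,
\[
\E\sum_{k=1}^K\|V^{\pi_k}-v^*\|_\infty\le\sqrt{\kappa K\,(P\Lambda\ln(3K)+P_0)} .
\]
\end{corollary}
Appendix~\ref{app.pac} contains the proof.

\subsection{Proof outline of Theorem~\ref{th.main}}
We measure the information gained in episode $k$ by $I_k\defeq\ip{1/\bar n_k}{q^{\pi_k}}$. These numbers have expected sum $\bigO(X\log K)$.

First, caution is affordable. Relative to the optimistic plan, the cautious plan gives up about $\gamma=\ip{b_k}{q_k^+}_{\cT_k}$. By Cauchy--Schwarz, $\gamma^2\le q_k^+(\cT_k)\ip{b_k^2}{q_k^+}_{\cT_k}$. The choice of $\lambda_k$ makes this comparable to $I_k$, which yields the worst-case bound.

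Second, the worst-case bound forces the visit counts to separate. After polynomially many episodes, the triples with at least $k^{5/6}$ visits are exactly those of $\cB$. From then on, the loss of the cautious plan is quadratic in the bonuses on $\cB$.

Third, the optimistic plan is within about $\sqrt\gamma$ of $\cQ^*$, so $\lambda_k$ is at most about $\sqrt\gamma/\ln(3k)$. Mixing it in moves the values by about $\gamma/\ln(3k)$. The curvature cost is the square of this, which is of order $I_k$. The first-order cost involves only triples with $\Delta(x)>0$, and clipping controls it.

\section{Lower Bounds}
The two rates in Theorem~\ref{th.main} are optimal, and the restriction to finite $\alpha$ is necessary.

\begin{theorem}\label{th.lower}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $0<\alpha\le\infty$ there are $c>0$ and a family of instances with $H=S=1$ and $A=N=2$, indexed by an interval $\Theta$, such that every algorithm satisfies, for almost every $\theta\in\Theta$,
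\[
\limsup_{K\to\infty}\frac{\E_\theta\Reg(K)}{\ln K}\ge c\quad\text{if }\alpha<\infty,\qquad
\limsup_{K\to\infty}\frac{\E_\theta\Reg(K)}{\sqrt K}\ge c\quad\text{if }\alpha=\infty .
\]
\item Let $A\ge2$, let $S=3+(A^j-1)/(A-1)\ge6$ for an integer $j\le H/3$, and let $K\ge HSA$ and $\epsilon\le H/2$. For every $N$, every $0<\alpha<\infty$ and every algorithm, some MDP has $\E\,\Reg(K)\ge W\sqrt{H^3SAK}/(96\sqrt6)$.
\end{enumerate}
\end{theorem}

Part (b) is a direct consequence of \cite{domingues}. The next result concerns the degenerate example of the introduction.

\begin{theorem}\label{th.degenerate}
Let $H=S=1$, $A=N=2$ and $0<\alpha<\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the two actions pay $(\frac12,\frac12)$ and $(\frac14,\frac34)$ deterministically, then Algorithm~1 of \cite{ju}, with any fixed $\delta$, has $\E\,\Reg(K)=\Omega(K^{1/3})$.
\item Suppose an algorithm has expected regret $\bigO(\log K)$ on every instance. Then for all large $K$ there is an instance with $\kappa=\bigO(1)$, $\Dm=1$ and $\eta\asymp(K\ln K)^{-1/4}$ on which its expected regret is $\Omega(\sqrt{K/\ln K})=\Omega(\eta^{-2}/\ln(1/\eta))$.
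\end{enumerate}
\end{theorem}

Thus the constants in any bound of the form \eqref{eq.mainlog} must grow at least like $\eta^{-2}$, up to logarithms. Both theorems are proved in Appendix~\ref{app.lower}.

\section{Conclusion and Future Work}
For every finite $\alpha>0$, one algorithm attains logarithmic fair regret on all tabular MDPs together with the minimax leading term. We have not optimized $P$, $P_0$ or the powers of $\kappa$ and $1/\Dm$. It remains open to find the best coefficient of $\ln K$, and to remove the additive term from the worst-case bound while keeping \eqref{eq.mainlog}.

\newpage
\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

We write $y\lesssim y'$ if $y\le Cy'$ for an absolute constant $C$. We write $y\preceq y'$ if $y\le Py'$ for a polynomial $P$ in $(H,S,A,\Gamma,L_1)$ with absolute coefficients and degree. The polynomial $P$ may change from line to line. It never depends on $k$, $K$, $\kappa$, $\eta$ or $\Dm$.

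\section{Useful Lemmas}
Define
\[
\Phi(v)\defeq\frac{F(v)-F(v^*)}{W},\qquad D(v)\defeq\omega\cdot(v-v^*)-\Phi(v).
\]
The function $D$ is convex and nonnegative, and $D(v^*)=0$.

\begin{lemma}\label{le.smooth}
For all $v,y\in\mathbb R^N$,
\[
D(v^*+y)\le\tfrac\Gamma2\|y\|_\infty^2,\qquad \|\nabla D(v)\|_1^2\le2\Gamma D(v),\qquad D(v+y)\le2D(v)+\Gamma\|y\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Write $D(v)=\sum_iD_i(v_i)$, where $WD_i\ge0$ is the tangent of $f$ at $v_i^*$ minus $f$. Since $W\ge NH^{-\alpha}$, each $D_i'$ is Lipschitz with constant $\alpha\epsilon^{-\alpha-1}/W\le\Gamma/N$. Hence
\[
0\le D_i(v_i+t)\le D_i(v_i)+tD_i'(v_i)+\Gamma t^2/(2N).
\]
Taking $v=v^*$ gives the first claim. Minimizing over $t$ gives $(D_i')^2\le2\Gamma D_i/N$, and Cauchy--Schwarz gives the second. The third follows from $D(v+y)\le D(v)+\sqrt{2\Gamma D(v)}\|y\|_\infty+\frac\Gamma2\|y\|_\infty^2$.
\end{proof}

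Telescoping the definition of $\Delta$ gives $\ip{\Delta}{q^\pi}=\omega\cdot(v^*-V^\pi)$. So $\Delta=0$ on $\cB$, and
\begin{equation}\label{eq.gap}
\gap(\pi)=\ip{\Delta}{q^\pi}+D(V^\pi)\le2\Gamma H^2 .
\end{equation}

\begin{lemma}\label{le.kappa}
On every MDP, $\kappa<\infty$. Also $\|V^\pi-v^*\|_\infty\le d(\pi)$.
\end{lemma}
\begin{proof}
Hoffman's theorem \cite{hoffman} states that the distance from a point to the solution set of a feasible linear system is at most a constant times the norm of its constraint violations. Applied to $\cQ^*=\{q\in\cQ:\sum_xq(x)r(x)=v^*\}$, it gives $d(\pi)\le c\|V^\pi-v^*\|_2$ for a finite $c$. Strong concavity on $[\epsilon,H]^N$ gives $\gap(\pi)\ge D(V^\pi)\ge\alpha H^{-\alpha-1}\|V^\pi-v^*\|_2^2/(2W)$. The second claim holds because rewards lie in $[0,1]$.
\end{proof}

We omit the episode index when it is fixed. Let $\hat q^\pi\in\hat\cQ$ be the occupancy measure of $\pi$ under $\hat p$. Every $q\in\hat\cQ$ equals $\hat q^\pi$ for its own policy $\pi$, and has total mass at most $H$. Put $\hat V(q)\defeq\sum_xq(x)\hat r(x)$, and define the full and the scalar estimation errors
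\[
\zeta(x)\defeq\|\hat r(x)-r(x)\|_\infty+H\|\hat p_x-p_x\|_1,\qquad
\varphi(x)\defeq\omega\cdot(\hat r(x)-r(x))+(\hat p_x-p_x)U_{h+1}.
\]
Note that $|\varphi|\le\zeta\le3H$.

\begin{lemma}[Value difference]\label{le.diff}
For every policy $\pi$, with $q=\hat q^\pi$, both $\|\hat V(q)-V^\pi\|_\infty$ and $\|q-q^\pi\|_1$ are at most $\ip{\zeta}{q}$. For every $c\in\mathbb R$,
\begin{equation}\label{eq.identity}
\Phi(\hat V(q)+c\one)=\ip{\varphi-\Delta}{q}+c-D(\hat V(q)+c\one).
\end{equation}
\end{lemma}
\begin{proof}
For any functions $G_h$ with $G_{H+1}=0$, the flow constraints give $\sum_xq(x)(G_h(s)-\hat p_xG_{h+1})=G_1(s_1)$. Taking for $G$ the true value functions $V_h^\pi$ yields
\[
\hat V(q)-V^\pi=\sum_xq(x)\big[\hat r(x)-r(x)+(\hat p_x-p_x)V^\pi_{h+1}\big].
\]
This proves the first bound. The same identity, with an arbitrary reward in $[-1,1]$ used in both models, proves the second. Taking $G=U$ yields $\omega\cdot\hat V(q)=\omega\cdot v^*+\ip{\varphi-\Delta}{q}$, which gives \eqref{eq.identity}.
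\end{proof}

Let $Z_x\in[0,H]$ be $\omega\cdot(\text{reward vector})+U_{h+1}(\text{next state})$ for one sample at $x$, and let $\sigma^2(x)$ be its variance.

\begin{lemma}\label{le.var}
For every policy $\pi$, $\ip{\sigma^2}{q^\pi}\le5H^2$.
\end{lemma}
\begin{proof}
We have $\sigma^2(x)\le\frac12+2\mathrm{Var}_{p_x}(U_{h+1})$ and $0\le p_xU_{h+1}\le U_h(s)\le H$. Along a trajectory of $\pi$,
\[
\E\sum_h\mathrm{Var}_{p_{x_h}}(U_{h+1})\le\E\sum_h\big[U_h(s_h)^2-(p_{x_h}U_{h+1})^2\big]\le2H\,\E\sum_h\big[U_h(s_h)-p_{x_h}U_{h+1}\big]\le2H^2.\qedhere
\]
\end{proof}

\begin{lemma}[Concentration]\label{le.conc}
Let $y>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\Sigma_n$ be the centered partial sums of i.i.d.\ variables in $[0,B]$ with variance $\sigma^2$. Then
$\Pr\{\max_{n\le2M}\Sigma_n>B\sqrt{My}\}\le e^{-y}$ and $\Pr\{\max_{n\le2M}\Sigma_n>2\sigma\sqrt{My}+By\}\le e^{-y}$.
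\item Let $Y_j\in[0,1]$ be adapted, with conditional means $\mu_j$, and let $0<t\le1$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-y}$:
\[
\textstyle\sum_{j\le n}Y_j\le(1+t)\sum_{j\le n}\mu_j+y/t,\qquad \sum_{j\le n}Y_j\ge(1-t/2)\sum_{j\le n}\mu_j-y/t.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) consists of the maximal inequalities of Hoeffding and Bernstein \cite{hoeffding,freedman}. For (ii), apply Ville's inequality to the supermartingales $\exp(\pm t\sum Y_j-(e^{\pm t}-1)\sum\mu_j)$. Then use $e^t-1\le t+t^2$ and $1-e^{-t}\ge t-t^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{th.main}}\label{app.main}
\subsection{The good events}
Draw in advance an infinite i.i.d.\ sequence of samples for each triple, and let the $n$-th visit reveal the $n$-th sample. Let $\bar\varphi_n(x)$ and $\bar\zeta_n(x)$ be defined like $\varphi(x)$ and $\zeta(x)$, but with the plain empirical averages of the first $n$ samples. Let $\xi_k\in[0,3H]$ be the least nonnegative number such that, for all $x$ and $1\le n\le k$,
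\begin{equation}\label{eq.xi}
|\bar\varphi_n(x)|\le23\sigma(x)\sqrt{\frac{\ell_k(n)}n}+\frac{128H\ell_k(n)}n+\xi_k,\qquad
\bar\zeta_n(x)\le35H\sqrt{\frac{S\ell_k(n)}n}+\xi_k .
\end{equation}

\begin{lemma}\label{le.xi}
We have $\E\,\xi_k^2\lesssim\delta/k$ and $\E\,\xi_k^{100}\lesssim\delta/k^{50}$.
\end{lemma}
\begin{proof}
Fix $t\in(0,1)$, a triple $x$ and a power of two $M\le k$. Put $y=51\ell_k(M)+Mt^2$, and consider all $n\le k$ with $M\le n<2M$. Since $L_1\ge\ln16$, we have $\ell_k(M)\le\frac54\ell_k(n)$, so $y/M\le128\ell_k(n)/n+t^2$.

By Lemma~\ref{le.conc}(i), outside an event of probability $2e^{-y}$, all these $n$ satisfy $|\bar\varphi_n|\le2\sigma\sqrt{y/M}+Hy/M$. Next apply the Hoeffding bound, with $S+y$ in place of $y$, to the $2N$ signed reward coordinates and the $2^S$ sets of next states. Outside an event of probability $(2N+2^S)e^{-S-y}\le2Ne^{-y}$, all these $n$ satisfy $\bar\zeta_n\le3H\sqrt{(S+y)/M}$. These two bounds imply \eqref{eq.xi} with $3Ht$ in place of $\xi_k$. Since $4NXe^{-51L_1}\le\delta X^{-100}$, a union bound gives
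\[
\Pr\{\xi_k>3Ht\}\le\delta X^{-100}\sum_M(M/k)^{51}e^{-Mt^2}.
\]
For $j\in\{1,50\}$, integration yields $\E\,\xi_k^{2j}\le(3H)^{2j}j!\,\delta X^{-100}\sum_M(M/k)^{51}M^{-j}\lesssim\delta k^{-j}$.
\end{proof}

Let $\cG_k$ be the event that the following three statements hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item For all $x,s',n$, the number of transitions to $s'$ among the first $n$ samples at $x$ lies between $(1-\frac1{4H})np_x(s')-2HL_k$ and $(1+\frac1H)np_x(s')+HL_k$.
\item For all $x$ and $j$, $n_j(x)\le2\sum_{i<j}q^{\pi_i}(x)+L_k$ and $\sum_{i\le j}q^{\pi_i}(x)/\bar n_i(x)\le2(2+\ln j)+2L_k$.
\item For all $j\ge k$, $\xi_j\le C_1j^{-9/20}$, where $C_1$ is a large absolute constant.
\end{enumerate}
Statements (G1) and (G2) follow from at most $4X^2$ applications of Lemma~\ref{le.conc}(ii) with $y=L_k$. For the last inequality in (G2), note that $1/\bar n_i(x)$ sums to at most $2+\ln j$ over the visits to $x$. By Lemma~\ref{le.xi} and Markov's inequality, (G3) fails with probability $\lesssim\delta C_1^{-100}\sum_{j\ge k}j^{-5}$. Therefore
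\begin{equation}\label{eq.good}
\Pr\{\cG_k^c\}\le\frac{\delta}{2k^4},\qquad \cG_k\subseteq\cG_{k+1},\qquad \sum_{j\le k}I_j\lesssim XL_k\ \text{ on }\cG_k .
\end{equation}

Define the mass of the poorly sampled transitions, a slack, and an empirical loss:
\begin{gather*}
m_k(x)\defeq\sum_{s'}p_x(s')\,\ind\{n_k(x)p_x(s')<12H^2L_k\},\\
\nu_k\defeq345H\tau_k+H\xi_k+32\Gamma H^2\xi_k^2,\qquad J(q)\defeq\ip{\Delta}{q}+D(\hat V(q)).
\end{gather*}

\begin{lemma}\label{le.model}
On $\cG_k$, the following hold in episode $k$ for every policy $\pi$, with $q=\hat q^\pi$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $q\le3q^\pi$. In particular, $q$ is supported on $\cB$ if $\pi$ is optimal.
\item $|\varphi|\le b+\nu$ pointwise, and $\ip{|\varphi|}{q}+16\Gamma\ip{\zeta}{q}^2\le\ip bq+\nu$.
\item Pointwise, $\zeta\preceq b+\xi$, $\ \bar n^{-1/2}\preceq b\preceq1$, and $b^2\lesssim\Gamma^2H^7SL_k/\bar n$. On $\cT$, $b^2\lesssim H^2L_k/\bar n$.
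\item $\gap(\pi)\le3J(q)+3H\ip mq+\Gamma\ip{\zeta}{q}^2\le3J(q)+4\ip bq+\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (G1), $\hat p\le(1+1/H)p$ entrywise, and $(1+1/H)^H\le3$.

(b) We show that, pointwise,
\begin{equation}\label{eq.pointwise}
|\varphi|+16\Gamma H\zeta^2\le b+23\tau\sigma^2/H+\xi+32\Gamma H\xi^2 .
\end{equation}
If $\psi(x)=1$, the left side is at most $147\Gamma H^3\le b$. Otherwise $n=n_k(x)\ge1$, and $\ell=\ell_k(n)$ satisfies $S\ell/n\le\psi<1$. Also $\hat p_x$ is within $\psi$ of the plain empirical distribution in $\ell_1$. So \eqref{eq.xi} gives
\begin{equation}\label{eq.errors}
\zeta\le35H\sqrt{S\ell/n}+H\psi+\xi\le36H\sqrt\psi+\xi,\qquad |\varphi|\le23\sigma\sqrt{\ell/n}+129H\psi+\xi .
\end{equation}
Now $\sigma\sqrt{\ell/n}\le H\min\{\sqrt{\ell/n},\ell/(\tau n)\}+\tau\sigma^2/H$ by AM--GM, and $32\cdot36^2+129<10^5$. This proves \eqref{eq.pointwise}, and the first claim follows since $\sigma\le H$. For the second, sum \eqref{eq.pointwise} against $q$. Use $\ip{\zeta}{q}^2\le H\ip{\zeta^2}{q}$, and $\ip{\sigma^2}{q}\le15H^2$ from (a) and Lemma~\ref{le.var}.

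(c) If $\psi=1$, then $b\ge3H\ge\zeta$. If $\psi<1$, then $n\le k$ gives $b\ge H\sqrt{\ell/(Xn)}+H\psi$, and \eqref{eq.errors} gives $\zeta\preceq b+\xi$. In both cases $\bar n^{-1/2}\preceq b$. The upper bounds on $b$ follow from \eqref{eq.bonus}, using $\ell\le L_k$ and $\psi^2\le\psi$, and $\Gamma H^3\psi\le H\sqrt{L_k/n}$ outside $\cN$.

(d) If $n_k(x)p_x(s')\ge12H^2L_k$, then (G1) gives $\hat p_x(s')\ge(1-\frac1{2H})p_x(s')$, and hence $p_x(s')\le(1+\frac1H)\hat p_x(s')$. Let $G_h=U_h-\omega\cdot V_h^\pi\in[0,H]$. Then
\[
G_h(s)=\sum_a\pi_h(a|s)\big[\Delta(x)+p_xG_{h+1}\big]\le\sum_a\pi_h(a|s)\big[\Delta(x)+Hm(x)+(1+\tfrac1H)\hat p_xG_{h+1}\big].
\]
Unrolling gives $\ip{\Delta}{q^\pi}=G_1(s_1)\le3\ip{\Delta+Hm}{q}$. Lemmas~\ref{le.smooth} and~\ref{le.diff} give $D(V^\pi)\le2D(\hat V(q))+\Gamma\ip{\zeta}{q}^2$. With \eqref{eq.gap}, this is the first inequality. The second follows from (b) and $Hm\le12H^2\psi\le b$.
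\end{proof}

\subsection{The worst-case bound}
In episode $k$, put
\[
g\defeq\ip b{q^+},\qquad \gamma\defeq\ip b{q^+}_{\cT},\qquad u\defeq q^+(\cT),\qquad J_\pm\defeq\ip{\Delta}{q^\pm}+D(v^\pm(q^\pm)).
\]
Since $\lambda\le\frac12$, Lemmas~\ref{le.model}(a) and~\ref{le.smooth} give, on $\cG_k$,
\begin{equation}\label{eq.basic}
q^-\le2q_k\le6q^{\pi_k},\qquad \lambda q^+\le q_k\le3q^{\pi_k},\qquad J(q^\pm)\le2J_\pm+4\Gamma\ip b{q^\pm}^2 .
\end{equation}
By the choice of $\lambda$, we have $u=2\max\{1,u\}\lambda\ln(3k)$. Cauchy--Schwarz, Lemma~\ref{le.model}(c) and \eqref{eq.basic} then give
\begin{equation}\label{eq.gamma}
\gamma^2\le u\ip{b^2}{q^+}_{\cT}\lesssim\max\{1,u\}H^2L_k^2I_k\le H^3L_k^2I_k .
\end{equation}

\begin{lemma}\label{le.optimism}
Suppose $\cG_k$ holds and $\nu\le1/(8\Gamma)$. For an optimal policy $\pi^*$, let $g^*=\ip b{\hat q^{\pi^*}}$ and $\bar g=\min\{g^*,1/(8\Gamma)\}$. Then
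\[
J_+\le3g+2\nu,\qquad J_-+\bar g\le6\ip b{q^-}+4\nu+8\gamma+32\Gamma\gamma^2 .
\]
\end{lemma}
\begin{proof}
Write $\hat q^*=\hat q^{\pi^*}$ and $\chi=\ip{\zeta}{\hat q^*}$. Then $\ip{\Delta}{\hat q^*}=0$ and $\|\hat V(\hat q^*)-v^*\|_\infty\le\chi$. If $g^*\le1/(8\Gamma)$, then \eqref{eq.identity} and Lemmas~\ref{le.smooth} and~\ref{le.model}(b) give
\[
\Phi(v^+(\hat q^*))\ge\ip{\varphi}{\hat q^*}+2g^*-\Gamma\chi^2-4\Gamma(g^*)^2\ge g^*/2-\nu .
\]
Otherwise $16\Gamma\chi^2\le g^*+\nu\le16\Gamma(g^*)^2$, so $\chi\le g^*$. Then $v^+(\hat q^*)\ge v^*+\one/(8\Gamma)$, and monotonicity and Lemma~\ref{le.smooth} give $\Phi(v^+(\hat q^*))\ge1/(16\Gamma)$. In both cases, optimality of $q^+$ yields
\begin{equation}\label{eq.opt}
\Phi(v^+(q^+))\ge\bar g/2-\nu .
\end{equation}
On the other hand, \eqref{eq.identity} and Lemma~\ref{le.model}(b) give $\Phi(v^\pm(q^\pm))\le-J_\pm+3\ip b{q^\pm}+\nu$. The bound on $J_+$ follows.

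Next, $v^+(q^+)=v^-(q^+)+4\gamma\one$. Concavity and first-order optimality of $q^-$ imply
\begin{align*}
\Phi(v^+(q^+))&\le\Phi(v^-(q^-))+4\gamma\|\nabla\Phi(v^-(q^-))\|_1\\
&\le-J_-+3\ip b{q^-}+\nu+4\gamma\big(1+\sqrt{2\Gamma J_-}\big)\quad\text{(by Lemma~\ref{le.smooth})}.
\end{align*}
Use $4\gamma\sqrt{2\Gamma J_-}\le J_-/2+16\Gamma\gamma^2$ and \eqref{eq.opt} to finish.
\end{proof}

\begin{lemma}\label{le.slow}
On $\cG_k$, for every optimal $\pi^*$ and with $\bar g$ as above,
\[
\gap(\pi_k)+\bar g\lesssim t_k\defeq\frac{HL_k^2I_k}{\tau_k}+H\tau_k+H\xi_k+\Gamma^3H^8S\big(L_k^2I_k+\tau_k^2+\xi_k^2\big).
\]
\end{lemma}
\begin{proof}
If $\nu>1/(8\Gamma)$, then $\Gamma^2H^2(\tau^2+\xi^2)\gtrsim1$, and \eqref{eq.gap} suffices. Otherwise, $J(q_k)\le J(q^-)+\lambda J(q^+)$ by convexity. Combining Lemmas~\ref{le.model}(d) and~\ref{le.optimism} with \eqref{eq.basic} and $\ip bq^2\le H\ip{b^2}{q}$ gives
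\[
\gap(\pi_k)+\bar g\lesssim\ip b{q_k}+\gamma+\nu+\Gamma H\ip{b^2}{q_k}+\Gamma\gamma^2 .
\]
The last three terms are $\lesssim t_k$ by the definition of $\nu$, Lemma~\ref{le.model}(c) and \eqref{eq.gamma}. By \eqref{eq.bonus},
\[
L_k\ip b{q_k}\lesssim HL_k^2I_k/\tau+\Gamma H^4SL_k^2I_k\lesssim t_k .
\]
It remains to bound $\gamma$. If $u>1$, then $\gamma\le2\ln(3k)\lambda g\le2L_k\ip b{q_k}$. If $u\le1$, then \eqref{eq.gamma} gives $\gamma\lesssim HL_k\sqrt{I_k}\le HL_k^2I_k/\tau+H\tau$.
\end{proof}

By \eqref{eq.good}, Lemma~\ref{le.xi} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq.hpevent}
\cG_1\text{ holds}\quad\text{and}\quad\textstyle\sum_{k\le K}\xi_k^2\lesssim\ln(3K).
\end{equation}
On this event, $\sum_{k\le K}I_k\lesssim XL_K$, and also $1/\tau_k\le\sqrt{K/X}$. So
\[
\Reg(K)/W\lesssim\sum_{k\le K}t_k\lesssim L_K^3\big(H\sqrt{XK}+\Gamma^3H^8SX\big).
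\]
This is the first bound in \eqref{eq.mainhp}.

\subsection{Fast rates in a single episode}
Put $z_k\defeq\max_{x\in\cB}b_k(x)+\nu_k$.

\begin{lemma}\label{le.identify}
There is a polynomial $k_0$ in $(H,S,A,\Gamma,L_1,\kappa,1/\eta)$ such that the following hold for $k\ge k_0$ on $\cG_{\lceil\sqrt k\rceil}$. The sets $\cB$, $\cT_k$ and $\cN_k$ partition the triples, $b_k^2\preceq\ell_k(\bar n_k)/\bar n_k$ on $\cB$, and $z_k\preceq k^{-1/3}$.
\end{lemma}
\begin{proof}
In this proof, ``large $k$'' means larger than a polynomial of the stated kind. Let $j_0=\lceil\sqrt k\rceil$. The event $\cG_j$ holds for all $j\ge j_0$. By (G3), \eqref{eq.good} and $L_k^3\preceq k^{1/20}$, we have $\sum_{j=j_0}^kt_j\preceq k^{11/20}$.

Let $x\notin\cB$. Then $q^{\pi_j}(x)\le d(\pi_j)\le\sqrt{\kappa\,\gap(\pi_j)}$. By (G2), Lemma~\ref{le.slow} and Cauchy--Schwarz,
\[
n_k(x)\lesssim j_0+\Big(\kappa k\sum_{j=j_0}^kt_j\Big)^{1/2}+L_k\preceq\sqrt\kappa\,k^{31/40}.
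\]
So $n_k(x)<k^{5/6}$ for large $k$.

Let $x\in\cB$, and choose an optimal $\pi^*$ with $q^{\pi^*}(x)\ge\eta$. Some $j\in[j_0,k]$ has $t_j\preceq k^{-9/20}$. Let $\hat q^*$ be the estimated occupancy measure of $\pi^*$ in episode $j$. For large $k$, Lemma~\ref{le.slow} forces $\bar g<1/(8\Gamma)$ in that episode, so $\ip{b_j}{\hat q^*}+\xi_j\preceq k^{-9/20}$. By Lemmas~\ref{le.diff} and~\ref{le.model}(c), $\|\hat q^*-q^{\pi^*}\|_1\preceq k^{-9/20}$. Hence $\hat q^*(x)\ge\eta/2$ for large $k$, and
\[
\bar n_k(x)^{-1/2}\le\bar n_j(x)^{-1/2}\preceq b_j(x)\preceq k^{-9/20}/\eta .
\]
Since $9/10>5/6$, we get $n_k(x)\ge k^{5/6}>\Gamma^2H^6S^2L_k$ for large $k$. This proves the partition.

On $\cB$ we have $\psi_k\le SHL_kk^{-5/12}\bar n_k^{-1/2}\preceq\bar n_k^{-1/2}$, which gives the bound on $b_k^2$. With (G3), $z_k\preceq\sqrt{L_k}\,k^{-5/12}+k^{-9/20}\preceq k^{-1/3}$.
\end{proof}

Call episode $k$ \emph{settled} if $k\ge k_0$ and $\cG_{\lceil\sqrt k\rceil}$ holds. Below we require, finitely many times, that $z_k$ be smaller than a fixed inverse polynomial in $(H,S,A,\Gamma,L_1,1/\eta,1/\Dm)$. Since $z_k\preceq k^{-1/3}$, we enlarge the polynomial $k_0$ so that all these requirements hold in settled episodes. The first is $z_k\le1/(8\Gamma)$, so that Lemma~\ref{le.optimism} applies. By \eqref{eq.good}, the expected number of unsettled episodes is at most $k_0+1$.

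Put $o_k\defeq\ip{m_k}{q^{\pi_k}}+q^{\pi_k}(\cN_k)\le2H$.

\begin{lemma}[The cautious plan]\label{le.cautious}
In a settled episode,
\[
\ip{\zeta}{q^-}\preceq z+o,\qquad J(q^-)\preceq\kappa z^2+o,\qquad \eta z\preceq\ip b{q^-}_{\cB}+o+\nu .
\]
\end{lemma}
\begin{proof}
Let $\pi^*$ be any optimal policy and $\hat q^*=\hat q^{\pi^*}$. This measure is supported on $\cB$, where $\zeta\preceq z$. By Lemma~\ref{le.diff}, $\|\hat q^*-q^{\pi^*}\|_1\preceq z$ and $\|v^-(\hat q^*)-v^*\|_\infty\preceq z$. Hence $D(v^-(\hat q^*))\preceq z^2$. Put $\mu=\varphi+2b^-$. Optimality of $q^-$ and \eqref{eq.identity} give
\begin{equation}\label{eq.compare}
0\le J_-\le\ip{\mu}{q^--\hat q^*}+Pz^2 .
\end{equation}
By Lemma~\ref{le.model}(b), we have $|\mu|\le3z$ on $\cB$, $\mu\le z-b$ on $\cT$, and $\mu\le z+3b$ on $\cN$. Also $\hat q^*$ vanishes on $\cT\cup\cN$, and $\ip b{q^-}_{\cN}\preceq o$ by \eqref{eq.basic}. Therefore
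\begin{equation}\label{eq.compare2}
J_-+\ip b{q^-}_{\cT}\le3z\|q^--\hat q^*\|_1+P(z^2+o).
\end{equation}
The norm is at most $2H$, so $\ip b{q^-}\preceq z+o$. Lemma~\ref{le.model}(c) gives the first claim.

Let $\pi^-$ be the policy of $q^-$ and $d=d(\pi^-)$. Choose $\pi^*$ with $\|q^{\pi^-}-q^{\pi^*}\|_1=d$. By Lemma~\ref{le.diff}, $\|q^--\hat q^*\|_1\le d+P(z+o)$. Now \eqref{eq.compare2}, \eqref{eq.basic} and the first inequality of Lemma~\ref{le.model}(d) give
\[
J(q^-)+\gap(\pi^-)\preceq zd+z^2+o .
\]
Thus $d^2\preceq\kappa(zd+z^2+o)$, so $d\preceq\kappa z+\sqrt{\kappa o}$ and $zd\preceq\kappa z^2+o$. The second claim follows.

Finally, let $x\in\cB$ have the largest bonus in $\cB$, and choose instead $\pi^*$ with $q^{\pi^*}(x)\ge\eta$. Since $z$ is small, $\hat q^*(x)\ge\eta/2$. By Lemma~\ref{le.model}(b),
\[
\ip{\mu}{\hat q^*}\ge\ip b{\hat q^*}-\nu\ge\tfrac\eta2(z-\nu)-\nu,\qquad \ip{\mu}{q^-}\le3\ip b{q^-}_{\cB\cup\cN}+\nu .
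\]
Substitute these into \eqref{eq.compare}, and absorb $Pz^2$ by requiring $Pz\le\eta/4$. This gives the third claim.
\end{proof}

\begin{lemma}[First-order cost of optimism]\label{le.clip}
There is a deterministic $\vartheta>0$, independent of $k$, with $1/\vartheta\preceq\Dm^{-2}$, such that $\tilde b\defeq b\,\ind\{b\ge\vartheta\}$ satisfies $\ip{\Delta}{q^+}\le12H\ip{\tilde b}{q^+}$ in every settled episode.
\end{lemma}
\begin{proof}
Let $w=g+\nu\preceq1$ and $\omega'=\nabla\Phi(v^+(q^+))$. Lemma~\ref{le.optimism} gives $J_+\le3w$, so $\|\omega'-\omega\|_1\le\sqrt{6\Gamma w}$ by Lemma~\ref{le.smooth}. By first-order optimality, $q^+$ maximizes over $\hat\cQ$ the linear function
\[
\omega'\cdot v^+(q)=\omega\cdot v^*+\ip{\mu'-\Delta}{q},\qquad \mu'\defeq\varphi+2b+(\omega'-\omega)\cdot(\hat r+2b\one).
\]
By Lemma~\ref{le.model}(b,c), there is a fixed polynomial $P_1\ge1$ such that $-\rho\le\mu'\le3b+\rho$ with $\rho=P_1\sqrt w$. Set $w_0=(\Dm/(8HP_1))^2$ and $\vartheta=w_0/(4H)$, and require $z\le w_0/2$.

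\emph{Case $w>w_0$.} Since $\nu\le w_0/2$, we have $g\ge w/2$. The bonuses below $\vartheta$ contribute at most $H\vartheta\le g/2$ to $g$. So $\ip{\Delta}{q^+}\le3w\le6g\le12\ip{\tilde b}{q^+}$.

\emph{Case $w\le w_0$.} Consider the scalar MDP with transitions $\hat p$ and reward $\mu'-\Delta$. Every state has an action with $\Delta=0$, so its optimal value is at least $-H\rho$. The policy $\pi^+$ of $q^+$ is optimal from $s_1$. Hence, at each triple $x$ with $q^+(x)>0$, its action value equals the optimal value of that state. Let $Y(x)$ be the expected sum of $\tilde b$ from $x$ onward, including $x$, under $(\pi^+,\hat p)$. Then
\[
-H\rho\le-\Delta(x)+3Y(x)+3H\vartheta+H\rho .
\]
Here $2H\rho+3H\vartheta\le\Dm/2$. Since $\Delta(x)$ is either $0$ or at least $\Dm$, we get $\Delta(x)\le6Y(x)$. Finally, $\ip{Y}{q^+}\le H\ip{\tilde b}{q^+}$.
\end{proof}

\begin{lemma}[The executed policy]\label{le.fast}
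In a settled episode, with $c_k\defeq\ip{\tilde b_k}{q^{\pi_k}}$,
\[
\gap(\pi_k)\preceq\kappa^2\big(z_k^2+I_k+o_k\big)+c_k .
\]
\end{lemma}
\begin{proof}
Keep $w=g+\nu\preceq1$. Lemmas~\ref{le.optimism} and~\ref{le.model}(d) and \eqref{eq.basic} give $\gap(\pi^+)\preceq w$, and Lemma~\ref{le.model}(c) gives $\ip{\zeta}{q^+}\preceq w$. Since $\cT\cap\cB=\emptyset$, Lemmas~\ref{le.kappa} and~\ref{le.diff} yield
\begin{equation}\label{eq.near}
\max\big\{u,\ \|\hat V(q^+)-v^*\|_\infty\big\}\le d(\pi^+)+\ip{\zeta}{q^+}\preceq\sqrt{\kappa w}.
\end{equation}
Write $\hat V(q_k)=[(1-\lambda)\hat V(q^-)+\lambda v^*]+\lambda(\hat V(q^+)-v^*)$. Lemma~\ref{le.smooth} and convexity of $D$ give
\[
J(q_k)\le2J(q^-)+\lambda\ip{\Delta}{q^+}+P\kappa\lambda^2w .
\]
Also $\ip{\zeta}{q_k}\preceq z+o+\lambda w$ by Lemma~\ref{le.cautious}. So the first inequality of Lemma~\ref{le.model}(d), with Lemmas~\ref{le.cautious} and~\ref{le.clip} and \eqref{eq.basic}, gives
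\[
\gap(\pi_k)\preceq\kappa z^2+o+c_k+\kappa\lambda^2w .
\]
For the last term, note that $w\preceq z+\gamma+q^+(\cN)$. If $q^+(\cN)\ge z+\gamma$, then $\kappa\lambda^2w\preceq\kappa\lambda q^+(\cN)\le3\kappa o$. Otherwise $w\preceq z+\gamma$. Using $\lambda\le u/\ln(3k)$, \eqref{eq.near}, \eqref{eq.gamma} and $L_k\preceq\ln(3k)$, we get
\[
\kappa\lambda^2w\preceq\frac{\kappa^2w^2}{\ln^2(3k)}\preceq\kappa^2\Big(z^2+\frac{\gamma^2}{\ln^2(3k)}\Big)\preceq\kappa^2(z^2+I_k).\qedhere
\]
\end{proof}

\subsection{Summing over the episodes}
In this subsection, sums over episodes run up to $K$. Put
\[
M_k\defeq\sum_{x\in\cB}q^{\pi_k}(x)\frac{\ln(k/\bar n_k(x))}{\bar n_k(x)}\ge0 .
\]
Square the third claim of Lemma~\ref{le.cautious}. With Cauchy--Schwarz, Lemma~\ref{le.identify} and \eqref{eq.basic}, this gives in settled episodes
\begin{equation}\label{eq.z}
z_k^2\preceq\eta^{-2}\big(M_k+I_k+o_k+\nu_k^2\big).
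\end{equation}
Since $\xi_k\le3H$, we also have $\nu_k^2\preceq1/k+\xi_k^2$.

\textbf{The high-probability bound.} On the event \eqref{eq.hpevent}, all episodes $k\ge k_0$ are settled. The definitions give $M_k+o_k\preceq L_kI_k$ and $c_k\le\ip{b_k^2}{q^{\pi_k}}/\vartheta\preceq L_kI_k/\Dm^2$. Summing Lemma~\ref{le.fast} with \eqref{eq.z} and \eqref{eq.good} gives $\sum_{k\ge k_0}\gap(\pi_k)\preceq\Lambda L_K^2$. By \eqref{eq.gap}, the earlier episodes contribute at most $2\Gamma H^2k_0$. This completes the proof of \eqref{eq.mainhp}.

\textbf{The bound in expectation.} Each of $I_k$, $o_k$, $c_k$ and $M_k$ has the form $\ip{\phi_k}{q^{\pi_k}}$, where $\phi_k\ge0$ is determined before episode $k$. Its expected sum over all episodes is therefore the expected sum of $\phi_k$ over the visited triples. The successive visits to a triple have $n_k(x)=0,1,2,\dots$, which gives the following bounds.
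\begin{itemize}[leftmargin=*]
\item $\E\sum_kI_k\le X(2+\ln K)$.
\item A pair $(x,s')$ with $p_x(s')>0$ adds $p_x(s')$ to $m_k(x)$ in at most $1+12H^2L_K/p_x(s')$ visits. A triple is new in at most $1+\Gamma^2H^6S^2L_K$ visits. So $\E\sum_ko_k\preceq\ln(3K)$.
\item By \eqref{eq.bonus}, $b_k\le P\sqrt{L_K/\bar n_k}$ always. So $\tilde b_k$ vanishes when $\bar n_k>P^2L_K/\vartheta^2$, and $\E\sum_kc_k\preceq L_K/\vartheta\preceq\Dm^{-2}\ln(3K)$.
\end{itemize}
By Lemma~\ref{le.xi}, also $\E\sum_k\nu_k^2\preceq\ln(3K)$.

It remains to bound the finite quantity $Z\defeq\E\sum_{k\text{ settled}}z_k^2$. Fix $x\in\cB$. For $n\ge1$, let $T_n>n$ be the episode of its $(n+1)$-th visit. We have $\ln(T_n/n)\le\sum_{j=n}^{T_n-1}1/j$, and $j<T_n$ implies $\bar n_j(x)\le n$. Hence
\[
\sum_{n:\,T_n\le K}\frac{\ln(T_n/n)}{n}\le\sum_{j\le K}\frac1j\sum_{n=\bar n_j(x)}^{j}\frac1n\le\sum_{j\le K}\frac{1+\ln(j/\bar n_j(x))}{j}.
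\]
Each summand on the right is at most $1$, and we use this for unsettled $j$. For any $R\ge1$, the inequality $1+\ln y\le y$ shows that the summand is also at most $(\ln R)/j+1/(R\,\bar n_j(x))$. For settled $j$, we have $1/\bar n_j(x)\preceq z_j^2$ by Lemma~\ref{le.model}(c). The first visit to $x$ adds at most $\ln K$. Therefore
\[
\E\sum_kM_k\preceq(1+\ln R)\ln(3K)+Z/R+k_0 .
\]
With \eqref{eq.z}, we obtain $Z\le P_2\eta^{-2}[(1+\ln R)\ln(3K)+Z/R+k_0]$ for a polynomial $P_2\ge1$ that does not depend on $R$. Choosing $R=2P_2\eta^{-2}$ gives
\[
Z\preceq\eta^{-2}\big(\ln(3/\eta)\ln(3K)+k_0\big).
\]
Now sum Lemma~\ref{le.fast} over the settled episodes and \eqref{eq.gap} over the others:
\[
\E\,\Reg(K)/W\preceq\Lambda\ln(3K)+\kappa^2\eta^{-2}k_0 .
\]
This is \eqref{eq.mainlog}, and Theorem~\ref{th.main} is proved.\qed

\section{Proof of Corollary~\ref{co.pac}}\label{app.pac}
The mixture has value vector $\frac1K\sum_kV^{\pi_k}$. By concavity, its suboptimality is at most $\Reg(K)/K$. The second bound in \eqref{eq.mainhp} gives the first claim. By Lemma~\ref{le.kappa}, $\|V^{\pi_k}-v^*\|_\infty^2\le\kappa\,\gap(\pi_k)$. Cauchy--Schwarz and \eqref{eq.mainlog} give the second claim.\qed

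\section{Proofs of the Lower Bounds}\label{app.lower}
In the two-action instances, $\epsilon=1/4$, and positive constants may depend on $\alpha$. We write $R_k(\theta)$ for the expected regret of episode $k$ on instance $\theta$. We use two standard facts.

First, Bernoulli laws with parameters in $[\frac14,\frac34]$ that differ by $2t$ have Kullback--Leibler (KL) divergence at most $(2t)^2/(3/16)\le22t^2$. Second, suppose the laws of the history under $\theta$ and $\theta'$ have KL divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So $R_k(\theta)+R_k(\theta')$ is at least half the minimum, over policies, of the sum of the two one-episode regrets. This is Le Cam's two-point bound.

\begin{proof}[Proof of Theorem~\ref{th.lower}]
(a) Action 1 pays $(1,Y)$, where $Y\in\{\frac14,\frac34\}$ has mean $\theta$. Action 2 pays $(\frac12,1)$. Taking action 1 with probability $y$ gives the values $(\frac{1+y}2,\,1-(1-\theta)y)$. For $\theta$ near $\frac12$, the optimal probability is
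\[
y^*(\theta)=\frac{2-\rho}{2-2\theta+\rho},\qquad \rho=(2-2\theta)^{1/\alpha},
\]
with $\rho=1$ if $\alpha=\infty$. At $\theta=\frac12$ this equals $\frac12$ and has positive derivative. Choose an interval $\Theta\subset[\frac38,\frac58]$ around $\frac12$ on which $y^*\in(0,1)$ and the derivative is bounded away from zero.

Put $\beta=2$ if $\alpha<\infty$, and $\beta=1$ if $\alpha=\infty$. The one-episode regret is at least a constant times $|y-y^*(\theta)|^\beta$. Indeed, for finite $\alpha$ the objective has second derivative at most $-\alpha/4$. For $\alpha=\infty$, its slopes have absolute value at least $3/8$.

Let $h_k=1/(10\sqrt k)$. The histories before episode $k$ under $\theta$ and $\theta+h_k$ have KL divergence at most $22kh_k^2<\frac12$. So there is $c_1>0$ with
\begin{equation}\label{eq.lecam}
R_k(\theta)+R_k(\theta+h_k)\ge c_1k^{-\beta/2}\qquad\text{whenever }\theta,\theta+h_k\in\Theta .
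\end{equation}
We now pass to almost every $\theta$, in the spirit of \cite{rissanen}. Let $\Sigma_K=\sum_{k\le K}k^{-\beta/2}$, and suppose $\limsup_K\E_\theta\Reg(K)/\Sigma_K<c_1/5$ on a set of positive measure. Then there are $K_0$ and a set $E\subseteq\Theta$ of positive measure on which $\E_\theta\Reg(K)\le c_1\Sigma_K/5$ for all $K\ge K_0$. By continuity of translation in $L^1$, $|E\cap(E-h_k)|\ge|E|/2$ for all large $k$. Integrating \eqref{eq.lecam} over this intersection gives $\int_ER_k\ge c_1|E|k^{-\beta/2}/4$. Summing over $k$ gives a contradiction, because $\Sigma_K\to\infty$.

(b) Under the stated conditions on $S,A,H,K$, the regret lower bound of \cite{domingues} says that every algorithm has expected regret at least $\sqrt{H^3SAK}/(48\sqrt6)$ on some single-agent MDP with step-dependent transitions and rewards $r\in[0,1]$. Give every agent the reward $(1+r)/2$, which satisfies Assumption~\ref{as.reward}. By \eqref{eq.gap}, $\gap(\pi)\ge\omega\cdot(v^*-V^\pi)$, and this is half the single-agent suboptimality of $\pi$.
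\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.degenerate}]
Now let $y$ be the probability of action 2. With mean rewards $(\frac12,\frac12)$ and $(\frac14,\frac34)$, the objective has derivative $0$ at $y=0$ and second derivative at most $-\alpha/8$. So the one-episode regret is at least $\alpha y^2/16$. If $T$ is the number of plays of action 2 in $K$ episodes, Cauchy--Schwarz gives
\begin{equation}\label{eq.pulls}
\E\,\Reg(K)\ge\frac{\alpha(\E T)^2}{16K}.
\end{equation}

(a) If $\Pr\{T>K^{2/3}\}\ge\frac12$, then \eqref{eq.pulls} suffices. Otherwise, work on the event $T\le K^{2/3}$, and take $K$ large and $k>K/2$. The algorithm of \cite{ju} maximizes $F$ after adding $\beta_a=\sqrt{L/\max\{n_a,1\}}$ to both empirical rewards of action $a$. Here $n_a$ is the number of earlier plays of $a$, and $L=2\ln(12K/\delta)>4$. We have $n_1\ge K/4$.

If $n_2=0$, then action 2 has the larger optimistic reward for both agents, so $y_k=1$. Otherwise $\beta_2-\beta_1\ge K^{-1/3}$, and the optimistic values satisfy $v_1\ge\frac14$ and $v_2-v_1=y/2$. Hence $f'(v_1)-f'(v_2)\le2\alpha yf'(v_1)$. The derivative of the optimistic objective is
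\[
(\beta_2-\beta_1)\big(f'(v_1)+f'(v_2)\big)-\tfrac14\big(f'(v_1)-f'(v_2)\big)>f'(v_1)\big(K^{-1/3}-\alpha y/2\big).
\]
So $y_k\ge\min\{1,2K^{-1/3}/\alpha\}$. These episodes have total regret $\Omega(K^{1/3})$, on an event of probability at least $\frac12$.

(b) Let action 2 pay $(\frac14,Y)$ instead, where $Y\in\{\frac12,1\}$ has mean $\frac34+\theta$. For small $\theta\ge0$, the optimum is
\[
y^*(\theta)=\frac{2(\rho-1)}{1+4\theta+\rho}\asymp\theta,\qquad \rho=(1+4\theta)^{1/\alpha},
\]
and the one-episode regret is at least $\alpha(y-y^*(\theta))^2/16$. For small $\theta>0$, both actions lie in $\cB$. So $\Dm=1$, $\eta=y^*(\theta)$ and $\kappa=\bigO(1)$.

The hypothesis at $\theta=0$ and \eqref{eq.pulls} give $\E_0T=\bigO(\sqrt{K\ln K})$. Take $\theta=c_2(K\ln K)^{-1/4}$, with $c_2$ small enough that the KL divergence between the histories, which is at most $22\theta^2\E_0T$, does not exceed $\frac12$. The two-point bound gives $R_k(0)+R_k(\theta)=\Omega(\theta^2)$ for all $k\le K$. Therefore $\E_\theta\Reg(K)\ge\Omega(K\theta^2)-\bigO(\ln K)=\Omega(\sqrt{K/\ln K})$.
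\end{proof}

\end{document}
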